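# The Depth Cost of Equivalent Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Two positional encodings can give graph transformers the same distinguishing power and still need very different numbers of layers. Black et al. (2024) proved two equivalences between encodings, each under a side condition. A relative encoding can be converted to an absolute one *on a finite set of graphs*, and a spectral kernel matches its spectral distance *after diagonal augmentation*. We study what it costs to remove these conditions.

The first cannot be removed. On $n$-vertex graphs, conversion by an equivariant network of order $k$ needs depth $\Omega(n/(k\log k))$, at any width, and depth $O(n\log k/k)$ suffices. The lower bound holds for shortest-path distance, resistance distance, random walks and full eigenspace projections.

The second can always be removed, at a cost of $O(\log^2 n/\log\log n)$ refinement iterations. This is optimal, already for the heat kernel on weighted graphs.

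## 1. Introduction

A graph transformer (GT) learns about the edges of its input through a positional encoding. **Absolute positional encodings (APEs)** attach a vector to each node. **Relative positional encodings (RPEs)** attach a vector to each pair of nodes and enter through attention.

Black et al. (2024) compared encodings by the graphs they allow a GT to distinguish. Their Theorem 3.10 shows that, on any finite set of unfeatured graphs, a second-order equivariant graph network (2-EGN) turns a diagonally-aware RPE into an APE without loss. They note that no single network is known to work for all graphs (Remark 3.11), and they discuss higher-order networks as stronger converters. The question matters because learned APEs such as BasisNet (Lim et al., 2023) and SPE (Huang et al., 2024) use converters of fixed depth.

Their Theorem 4.2 shows that a spectral kernel is as strong as its distance once the diagonal is marked. They remove the marking for resistance distance, using properties special to it.

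We ask how far these two theorems can be improved when layers are counted.

**Contributions.**

(1) In Section 3.1, we construct bounded-degree graphs on $O(dk\log k)$ vertices that message passing distinguishes, but that no $k$-EGN of depth $d$ distinguishes from any spectral RPE. So the standard RPEs have no universal converter of any order.

(2) We show that this is nearly optimal. For every RPE, depth $O(n\log k/k)$ suffices.

(3) In Section 3.2, we extend the lower bound to *every* RPE when graphs have node features.

(4) In Section 4, we remove diagonal augmentation for all spectral kernels. We show that the worst-case delay on weighted graphs is $\Theta(\log^2 n/\log\log n)$ iterations.

## 2. Positional Encodings and Equivariant Networks

Graphs are undirected, simple and unweighted unless stated otherwise. We write $A$, $D$ and $L=D-A$ for the adjacency, degree and Laplacian matrices. Node features are denoted by $X$ and are constant on unfeatured graphs. Logarithms of sizes are in base 2.

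### 2.1 Positional Encodings

An **APE** $\phi$ gives each graph a function on vertices, and an **RPE** $\psi$ gives it a function on ordered pairs. Both must be preserved by isomorphisms. The **$\psi$-WL test** computes the colors
$$\chi^{(0)}(v)=X(v),\qquad \chi^{(t+1)}(v)=\Big(\chi^{(t)}(v),\ \{\!\{(\chi^{(t)}(u),\psi(v,u)):u\in V\}\!\}\Big).$$
It distinguishes two graphs if their multisets of colors differ at some iteration. For $\psi=A$, it is equivalent to the classical WL test. For resistance distance, we call it RD-WL (Zhang et al., 2023).

Two results connect these notions to transformers (Black et al., 2024, Lemmas 3.1 and 3.6).

- GTs with APE $\phi$ distinguish two graphs iff the multisets $\{\!\{(X(v),\phi(v))\}\!\}$ differ.
- Suppose $\psi$ is *diagonally-aware*, meaning that its diagonal values never occur off the diagonal. Then GTs with RPE $\psi$ distinguish two graphs iff $\psi$-WL does.

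For any $\psi$, the output of $t$ layers at $v$ is a function of $\chi^{(t)}(v)$. Lower bounds on iterations are therefore lower bounds on layers.

**Definition 2.1.** An RPE $\psi$ is **spectral** if $\psi_G(u,v)=\psi_H(x,y)$ whenever some orthogonal matrix $O$ satisfies
$$OA_G=A_HO,\qquad OD_G=D_HO,\qquad O1_u=1_x,\qquad O1_v=1_y.$$

Such an $O$ intertwines every matrix built from $A$ and $D$ by sums, products and functions of eigenvalues. It therefore preserves their entries at $(u,v)$, $(u,u)$ and $(v,v)$. So the following are all spectral, as are their stacks:

- powers of the adjacency, Laplacian and random-walk matrices;
- shortest-path distance, which is $\min\{t:A^t(u,v)\ne0\}$;
- spectral kernels and distances, including resistance distance;
- eigenspace projections (Zhang et al., 2024) and the RPE underlying SPE.

### 2.2 Equivariant Graph Networks

Let $\mathrm{eq}(\bar u)$ record which entries of a tuple $\bar u$ coincide.

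**Definition 2.2.** A **$k$-EGN of depth $d$** computes vector-valued tensors $U^{(0)},\dots,U^{(d)}$, each indexed by tuples of a fixed length at most $k$. The input $U^{(0)}(\bar u)$ is a function of $\mathrm{eq}(\bar u)$ and of the features and $\psi$-values within $\bar u$. The layers are
$$U^{(t+1)}(\bar u)=\sigma_t\Big(b^{t}_{\mathrm{eq}(\bar u)}+\sum_{\bar v}W^{t}_{\mathrm{eq}(\bar u,\bar v)}\,U^{(t)}(\bar v)\Big),\tag{1}$$
where $\sigma_t$ is an arbitrary function. The output $U^{(d)}$ is indexed by vertices and serves as the APE.

The argument of $\sigma_t$ is the general equivariant affine layer of Maron et al. (2019). Width is unrestricted. On a finite set of inputs, each $\sigma_t$ is realized by an MLP with one hidden layer, so counting those layers changes the depth by a constant factor.

## 3. Converting RPEs to APEs

### 3.1 Main Results: Order vs. Depth

Our first result gives one pair of graphs that is hard for all spectral RPEs at once. The proof is in Appendices A.1–A.3.

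**Theorem 3.1.** *For all $k\ge2$ and $d\ge0$, there are connected unfeatured graphs $G$ and $H$, with $O((d+2)k\log k)$ vertices and maximum degree $O(1)$, such that:*

1. *WL and RD-WL both distinguish $G$ and $H$.*
2. *For every spectral RPE, every $k$-EGN of depth at most $d$ has the same multiset of outputs on $G$ and $H$. Hence no GT using this output as its APE distinguishes them.*

The graphs encode a layered system of parity equations. Message passing solves the system one level at a time. Spectral encodings see only single equations, and one EGN layer advances by only $O(\log k)$ levels, each of size $O(k)$.

In the other direction, a constant number of order-$k$ layers can skip any run of iterations in which fewer than $k$ vertices split off from their color classes. This gives the following bound, proved in Appendix A.4.

**Theorem 3.2.** *Let $\psi$ be any RPE and let $2\le k\le n$. For every finite set of possibly featured graphs with at most $n$ vertices, some $k$-EGN of depth $O(n\log k/k)$ distinguishes all pairs in the set that $\psi$-WL distinguishes.*

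Let $d_\psi(n,k)$ be the least depth of a $k$-EGN that does this for all connected unfeatured graphs with at most $n$ vertices.

**Corollary 3.3.** *There are absolute constants $c,C>0$ with the following property. If $\psi$ is spectral and $\psi$-WL is at least as strong as WL or as RD-WL, then for $2\le k\le n$,*
$$\frac{c\,n}{k\log k}-2\ \le\ d_\psi(n,k)\ \le\ \frac{C\,n\log k}{k}.$$

Thus the depth is $\Theta(n)$ at every fixed order. A converter of depth $d\ge1$ needs tensors with $n^k=2^{\Omega(n/d)}$ entries.

**Earlier work.** Linear iteration bounds are known for color refinement and for higher-order WL of fixed dimension (Kiefer & McKay, 2020; Fürer, 2001). Gai et al. (2025) showed that each additional iteration strengthens spectral invariant networks, which already rules out fixed depth at order two for their encoding.

Our graphs use the gadget of Cai et al. (1992). The use of layered parity systems for depth bounds goes back to Immerman (1981) and Berkholz & Nordström (2016). The closest construction is that of Grohe et al. (2023), from whom we take layered expanders. They use $O(k^2d)$ variables to withstand $d$ rounds of a game in which one of $k$ pebbles moves per round. An EGN layer sums over $k$ indices at once. Our analysis handles this stronger step, together with spectral inputs, using $O(dk\log k)$ vertices. Theorem 3.2 shows that this size is nearly the smallest possible.

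### 3.2 Graphs with Node Features

Some restriction on $\psi$ is necessary in Theorem 3.1, since an RPE could simply name the isomorphism class of the graph. An RPE cannot depend on node features, however, and with features the restriction disappears. The proof is in Appendix A.5.

**Theorem 3.4.** *For all $k\ge2$ and $d\ge0$, there is a graph with $O((d+2)k\log k)$ vertices and two binary feature maps with the following properties. WL distinguishes the two featured graphs. For every RPE, no $k$-EGN of depth at most $d$ distinguishes them, even though it reads the features.*

**Restrictions and implications.** One iteration of $\psi$-WL takes $O(1)$ layers of order two. So, whatever its RPE, a GT needs $\Omega(n)$ layers to match message passing on featured graphs. With a spectral RPE, this holds even without features.

Our results therefore do not say that RPEs make these pairs easy. The difference is where depth can be supplied. With a suitable RPE, adding transformer layers eventually succeeds. After conversion to an APE, adding transformer layers has no effect.

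## 4. Comparing Spectral Kernels and Spectral Distances

In this section, graphs may have positive edge weights. For a nonnegative function $f$, the **spectral kernel** and **spectral distance** are
$$K^f=\sum_{\lambda>0}f(\lambda)\Pi_\lambda,\qquad D^f(u,v)=\sqrt{K^f(u,u)+K^f(v,v)-2K^f(u,v)},$$
where $\Pi_\lambda$ projects onto the $\lambda$-eigenspace of $L$. The choice $f(x)=e^{-\tau x}$ gives the **heat kernel** and the **diffusion distance**.

Black et al. (2024, Theorem 4.2) showed that $D^f$-WL is at least as strong as $K^f$-WL, and their proof uses two extra iterations. For the converse, a vertex must know which entry of its row lies on the diagonal. They supply this by stacking $K^f$ with the identity matrix. We show in Appendix B.1 that refinement recovers the diagonal value unaided.

**Theorem 4.1.** *There is a function $T(n)=O(\log^2n/\log\log n)$ with the following property. Let $K$ be an RPE whose matrices are symmetric positive semidefinite. If two vertices, in possibly featured graphs with at most $n$ vertices, have the same $K$-WL color at iteration $T(n)$, then their diagonal entries are equal.*

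**Corollary 4.2.** *For every $f\ge0$, the tests $K^f$-WL and $D^f$-WL are equally strong. A pair distinguished by $t$ iterations of $D^f$-WL is distinguished by $t+T(n)$ iterations of $K^f$-WL.*

This delay cannot be reduced. The construction is in Appendices B.2–B.3.

**Theorem 4.3.** *Fix $\tau>0$. For every sufficiently large $n$, there are two weighted unfeatured graphs with at most $n$ vertices that diffusion-distance WL distinguishes in one iteration, while heat-kernel WL needs $\Omega(\log^2n/\log\log n)$ iterations.*

Diagonal augmentation thus never increases the eventual power of a spectral kernel to match its distance, but it can replace an unbounded number of layers by a constant. Like the resistance separations of Flora et al. (2026), Theorem 4.3 uses edge weights.

## 5. Conclusion and Open Questions

The finiteness condition in the RPE-to-APE theorem is necessary, and the required product of order and depth is $n$, up to factors of $\log k$. The diagonal condition in the kernel-to-distance theorem is unnecessary, and we have determined the cost of dropping it up to a constant factor.

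Two gaps remain. The bounds in Corollary 3.3 differ by a factor of $\log^2k$, and we do not know whether the delay in Theorem 4.3 occurs on unweighted graphs. All our statements assume exact arithmetic, and we have not optimized constants.

## References

- Berkholz, C. and Nordström, J. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016.
- Black, M., Wan, Z., Mishne, G., Nayyeri, A., and Wang, Y. Comparing graph transformers via positional encodings. *ICML*, 2024.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. *ICML*, 2026.
- Fürer, M. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
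- Gai, J., Du, Y., Zhang, B., Maron, H., and Wang, L. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- Godsil, C. and McKay, B. Constructing cospectral graphs. *Aequationes Mathematicae*, 1982.
- Grohe, M., Lichter, M., and Neuen, D. The iteration number of the Weisfeiler-Leman algorithm. *LICS*, 2023.
- Hopcroft, J. An $n\log n$ algorithm for minimizing states in a finite automaton. *Theory of Machines and Computations*, 1971.
- Huang, Y. et al. On the stability of expressive positional encodings for graphs. *ICLR*, 2024.
- Immerman, N. Number of quantifiers is better than number of tape cells. *JCSS*, 1981.
- Kiefer, S. and McKay, B. The iteration number of colour refinement. *ICALP*, 2020.
- Lim, D. et al. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.
- Maron, H., Ben-Hamu, H., Shamir, N., and Lipman, Y. Invariant and equivariant graph networks. *ICLR*, 2019.
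- Pinsker, M. On the complexity of a concentrator. *International Teletraffic Congress*, 1973.
- Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*, 2023.
- Zhang, B., Zhao, L., and Maron, H. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024.

## A. Details from Section 3

### A.1 The Graphs: Proof of Theorem 3.1, Part 1

Set
$$M=18k+1,\qquad r=\lceil\log M\rceil,\qquad h=(d+2)r+1,\qquad w=2\cdot10^6M.$$
We write $|y|$ for Hamming weight. The first lemma is the standard random expander argument (Pinsker, 1973).

**Lemma A.1.** *Some $B\in\mathbb F_2^{w\times w}$ has at most 8 ones in each row and column and satisfies $|yB|\ge4|y|$ whenever $|y|\le2M$.*

*Proof.* Choose eight independent uniform permutations of $[w]$. For $1\le a\le2M$, the probability that they all map some $a$-set into a common $6a$-set is at most
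$$\binom wa\binom w{6a}\Big(\frac{6a}{w}\Big)^{8a}\le\Big(\frac{36e^7a}{w}\Big)^a\le4^{-a}.$$
These probabilities sum to less than 1, so some choice avoids all the events. The $8a$ images of any $a$-set then occupy at least $6a$ points, so at least $4a$ points are hit exactly once. Let $B$ be the sum of the permutation matrices modulo 2. ∎

**The equations.** Take variables $x_{i,a}$ over $\mathbb F_2$, with *level* $0\le i\le h$ and $a\in[w]$. For $i\ge1$, the *gate* of $x_{i,a}$ is the level-$i$ equation
$$x_{i,a}+\sum_bB_{ab}\,x_{i-1,b}=0.$$
It has between 5 and 9 variables. Keep only $z=x_{h,1}$ and, recursively, the gates of kept variables and the variables occurring in them.

Add *pins*: the equations $x=0$ for the level-0 variables, and one equation for $z$. The last pin is $z=0$ for $G$ and $z=1$ for $H$.

**The graphs.** Each variable $x$ has two vertices $x^0,x^1$, which form its *fiber*. For each equation $e$ and each satisfying assignment $\alpha$ of its variables, add a *center*. Join it to $x^{\alpha_x}$ by a path of length $\ell=1200$, for every variable $x$ of $e$. These centers and the interior vertices of their paths form the fiber of $e$.

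The graphs have $O(hw)=O((d+2)k\log k)$ vertices and maximum degree at most $9\cdot2^7<\ell$. They are connected, because any values of two distinct variables of a gate extend to a satisfying assignment.

**Lemma A.2.** *WL distinguishes $G$ and $H$.*

*Proof.* Suppose not. Then each class of the stable coloring of $G\sqcup H$ has equally many vertices in both graphs.

Replace the paths by edges to obtain $G^\circ$ and $H^\circ$. The removed vertices are exactly those of degree 2. Along a path, the colors of two consecutive vertices determine the next color. Hence the coloring remains equitable on $G^\circ\sqcup H^\circ$: a vertex's color determines its number of neighbors of each color.

Start with $Z=\varnothing$. Repeatedly add to $Z$ every vertex having a neighbor whose other neighbors all lie in $Z$. By equitability, $Z$ is always a union of color classes. Only variable vertices are ever added, since each variable vertex has at least two neighbors, all of them centers.

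In $G^\circ$, the pins and gates add exactly the vertices $x^0$. In $H^\circ$, they add all the vertices $x^0$, level by level, and also $z^1$. So $Z$ has different sizes in the two graphs, a contradiction. ∎

**Lemma A.3.** *In $G$ and $H$, distinct vertices are adjacent iff their resistance distance is at most 1.*

*Proof.* Adjacent vertices have resistance at most 1. Let $u,v$ be distinct and nonadjacent. Call centers and variable vertices *endpoints*, and recall that identifying vertices cannot increase resistance.

If neither $u$ nor $v$ is an endpoint, identify all endpoints. The result consists of $\ell$-cycles sharing one vertex, and the resistance between $u$ and $v$ is at least $2(\ell-2)/\ell>1$.

If $u$ is an endpoint, identify all other endpoints into one vertex $o$. Fewer than $\ell$ paths of length $\ell$ join $u$ to $o$, so their combined resistance exceeds 1. This suffices unless $v$ is interior to one of those paths, at distance $2\le j\le\ell-1$ from $u$. In that case, $u$ and $v$ are joined by two parallel routes. One has resistance $j\ge2$, and the other has resistance greater than $\ell-j+1\ge2$, possibly infinite. Their combined resistance exceeds 1. ∎

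So RD-WL refines WL on these graphs, which proves Part 1.

### A.2 What a Spectral RPE Sees

For a tuple $\bar u$ of vertices, let $S(\bar u)$ consist of $z$ and the variables involved in the fibers that $\bar u$ meets. An assignment $s$ on $S(\bar u)$ is **admissible** if $s_z=1$, it vanishes on level 0, and it satisfies each gate whose fiber meets $\bar u$.

The translations $x^b\mapsto x^{b+s_x}$ and $\alpha\mapsto\alpha+s$ then map these fibers of $G$ bijectively onto the corresponding fibers of $H$. We write $\bar u+s$ for the image of $\bar u$.

**Lemma A.4.** *If $s$ is admissible and $\psi$ is spectral, then $U_G^{(0)}(\bar u)=U_H^{(0)}(\bar u+s)$.*

*Proof.* Extend $s$ by zero to all variables. We define an orthogonal matrix $O$ fiber by fiber, in the manner of Godsil & McKay (1982). On the fibers of variables, pins and gates satisfied by $s$, let $O$ be the translation.

For a violated gate $e$, let $\Omega$ be its set of satisfying assignments. Since $e$ has at least three variables, the constant function and the functions $\alpha\mapsto(-1)^{\alpha_x}$ are pairwise orthogonal on $\Omega$. Choose an orthogonal map $O_e$ of $\mathbb R^\Omega$ that fixes the constant function and multiplies the function for $x$ by $(-1)^{s_x}$.

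The fiber of $e$ consists of one copy of the same subdivided star for each $\alpha\in\Omega$. Let $O$ act on it as $O_e\otimes I$. This commutes with the adjacency and degree matrices inside the fiber.

The neighbors of $x^b$ in this fiber lie at the tips of the paths to $x$, and their indicator is $\frac12(1+(-1)^{b+\alpha_x})$. The map $O_e$ sends this to the corresponding indicator for $x^{b+s_x}$. Translations do the same on the other fibers. So $O$ intertwines the adjacency blocks from variable fibers to equation fibers, and by orthogonality it intertwines their transposes. Also, $\deg_G(x^b)=\deg_H(x^{b+s_x})$.

Thus $OA_G=A_HO$ and $OD_G=D_HO$. Finally, $O1_u=1_{u+s}$ for each entry $u$ of $\bar u$, so Definition 2.1 applies. ∎

### A.3 The Progress of One Layer: Proof of Theorem 3.1, Part 2

For a set $Y$ of gates, let $Y_{>j}$ be its gates above level $j$. Let $\partial_jY$ be the set of variables above level $j$ that occur in an odd number of gates of $Y$. The map $\partial_j$ is linear under symmetric difference, and $\partial_jY=\partial_j(Y_{>j})$.

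Let $y_i\in\mathbb F_2^w$ indicate the gates of $Y$ at level $i$, with $y_{h+1}=0$. For $i>j$, the level-$i$ part of $\partial_jY$ is $y_i+y_{i+1}B$.

**Lemma A.5.** *If $|Y|\le2M$ and $|\partial_jY|\le M$, then $|Y_{>j+1}|\le M$.*

*Proof.* By Lemma A.1,
$$M\ge\sum_{i>j}\big(4|y_{i+1}|-|y_i|\big)=3|Y_{>j+1}|-|y_{j+1}|\ge3|Y_{>j+1}|-2M.\qquad∎$$

An assignment $s$ on a set $S\ni z$ is **$j$-safe** if:

- (a) $s_z=1$, and $s$ vanishes on all levels up to $j$;
- (b) $\sum_{x\in\partial_jY}s_x=0$ whenever $|Y|\le M$ and $\partial_jY\subseteq S$.

Safety is preserved by restriction to subsets containing $z$. Taking $Y$ to be a single gate shows that a safe assignment on $S(\bar u)$ is admissible.

**Lemma A.6.** *If $S\subseteq S'$ and $|S'|\le M$, then every $(j+r)$-safe assignment $s$ on $S$ extends to a $j$-safe assignment on $S'$.*

*Proof.* Set the new variables of levels up to $j$ to zero. Condition (b) for $S'$ is a linear system in the remaining new variables. Suppose it has no solution. Then there are sets $Y_1,\dots,Y_m$, with $|Y_i|\le M$ and $\partial_jY_i\subseteq S'$, such that
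$$E=\partial_jY_1\triangle\cdots\triangle\partial_jY_m\subseteq S,\qquad\sum_{x\in E}s_x=1.$$
We may take the sets $\partial_jY_i$ to be linearly independent, so $m\le M\le2^r$. Pad the list with empty sets to length $2^r$.

Group the sets in pairs, and replace each pair $Y,Y'$ by $(Y\triangle Y')_{>j+1}$. By Lemma A.5, each new set has size at most $M$. Its image under $\partial_{j+1}$ lies in $S'$.

Repeat this, raising the level by one each time. After $r$ rounds, a single set $Y$ remains, with $|Y|\le M$, and $\partial_{j+r}Y$ is the part of $E$ above level $j+r$. The assignment $s$ sums to zero on this part by (b), and it vanishes on the rest of $E$ by (a). This is a contradiction. ∎

**Lemma A.7.** *If $s$ is $tr$-safe on $S(\bar u)$, then $U_G^{(t)}(\bar u)=U_H^{(t)}(\bar u+s)$.*

*Proof.* The case $t=0$ is Lemma A.4. Now let $s$ be $(t+1)r$-safe. Split the sum in (1) according to the sequence of fibers containing $\bar v$.

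For a fixed sequence, the set $S'=S(\bar u)\cup S(\bar v)$ is fixed and has at most $18k+1=M$ elements. By Lemma A.6, choose one $tr$-safe extension $s'$ of $s$ to $S'$. The map $\bar v\mapsto\bar v+s'$ is a bijection between the tuples in these fibers of $G$ and of $H$. It satisfies
$$\mathrm{eq}(\bar u,\bar v)=\mathrm{eq}(\bar u+s,\bar v+s'),$$
and it preserves $U^{(t)}$ by induction. The two sums therefore agree term by term, and so do the biases. ∎

*Proof of Part 2.* Let $j=(d+1)r$. We claim that the assignment $z\mapsto1$ on $\{z\}$ is $j$-safe. Otherwise, some $Y$ with $|Y|\le M$ has $\partial_jY=\{z\}$. Then $|y_h|=1$ and $y_i=y_{i+1}B$ for $j<i<h$. Lemma A.1 gives $|y_{j+1}|\ge4^r>M$, which is impossible.

For each fiber, Lemma A.6 extends this assignment to a $dr$-safe assignment on the variables of that fiber and $z$. By Lemma A.7, the resulting translation preserves $U^{(d)}$. Together, these translations form an output-preserving bijection $V_G\to V_H$. Shallower networks can be padded with identity layers. ∎

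### A.4 Skipping Iterations: Proof of Theorem 3.2

It suffices to compute $\chi^{(2n)}$, because the joint color partition of two graphs stabilizes by then. A layer can copy or rearrange indices and sum over any set of indices. All quantities range over finite sets, so sums of one-hot encodings compute multisets. We keep $\psi$ in separate channels throughout.

Suppose the network holds $t$ and $\chi^{(t)}$, where $t$ may depend on the graph. A vertex set $S$ **covers** $q\ge t$ if, outside $S$, the color $\chi^{(q)}$ is a function of $\chi^{(t)}$. Let $q^*\le2n$ be the largest value covered by a set of at most $k-1$ vertices. A *phase* advances $t$ to $\min(q^*+1,2n)$.

**A phase takes $O(1)$ layers.** First compute $\chi^{(t+1)}$. For $\bar s\in V^{k-1}$ with underlying set $S$, define the *type* of $v$ to consist of $\chi^{(t+1)}(v)$, the values $\psi(v,s_i)$, and the indices $i$ with $v=s_i$. The *profile* of $\bar s$ is the multiset of types of all vertices. Types and profiles take $O(1)$ layers of order $k$.

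Suppose $\chi^{(q)}(v)$ can be computed from the type of $v$ and the profile, as it can for $q=t$. Then the profile determines whether $S$ covers $q$. If it does, the profile also determines the colors of the $s_i$ and the map $\chi^{(t)}\mapsto\chi^{(q)}$ outside $S$. We can then obtain $\chi^{(q+1)}(v)$ from the multiset stored in $\chi^{(t+1)}(v)$:

1. Delete the pairs $(\chi^{(t)}(s),\psi(v,s))$ for $s\in S$.
2. Apply the map to the colors in the remaining pairs.
3. Insert the pairs $(\chi^{(q)}(s),\psi(v,s))$ for $s\in S$.

By induction, one entrywise function of the type and profile returns the largest $q\le2n$ covered by $S$, together with $\chi^{(q+1)}(v)$. Aggregating over $\bar s$ and selecting the largest $q$ completes the phase.

**There are few phases.** We use the smaller-half argument of Hopcroft (1971). Consider a phase with $q^*<2n$, and choose a largest new part in each old color class. The vertices outside the chosen parts cover $q^*+1$, so there are at least $k$ of them.

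If some unchosen part has size at least $k$, then a class has split into at least two parts of size at least $k$. The refinement forest of classes of size at least $k$ has at most $n/k$ leaves. So this happens in at most $n/k$ phases.

Otherwise, at least $k$ vertices enter classes that have size less than $k$ and at most half the size of their previous classes. Each vertex does this at most $1+\log k$ times.

The total number of phases is therefore at most $1+n(2+\log k)/k$. ∎

### A.5 Arbitrary RPEs: Proof of Theorem 3.4

Modify the construction by adding a private variable to each gate and omitting the fibers of the pins. Give feature 1 to $x^0$ for every private or level-0 variable $x$. Also give feature 1 to $z^0$ in $G$ and to $z^1$ in $H$. All other features are 0. The underlying graphs are now identical.

The proof of Lemma A.2, started with $Z$ equal to the vertices of feature 1, shows that WL distinguishes the two featured graphs.

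Regard the two vertices of a private variable as part of its gate's fiber, fixed by admissible translations. Define $S(\bar u)$ and safety using the original variables and gates.

Given an admissible $s$, extend it by zero to the original variables. Set a private variable to 1 exactly when its original gate is violated. This satisfies every enlarged gate, so translation by it is an automorphism of the underlying graph. The automorphism sends $\bar u$ to $\bar u+s$ and preserves the features of these vertices. It also preserves every RPE.

Thus Lemma A.4 holds for arbitrary $\psi$. Appendix A.3 applies unchanged and gives a bijection that preserves both features and outputs. ∎

## B. Details from Section 4

### B.1 Recovering the Diagonal: Proofs of Theorem 4.1 and Corollary 4.2

Work on the union of the two vertex sets, with $K=0$ between the graphs. Semidefiniteness gives
$$2K(x,y)\le K(x,x)+K(y,y).\tag{2}$$
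Fix a vertex $u$, and let $C_t$ be the set of vertices with the same color as $u$ at iteration $t$. Suppose the diagonal is not constant on $C_T$. We bound $T$.

Consider $1\le a<b\le T$ such that $q=b-a-1\ge1$ and $|C_a|\le\frac54|C_b|$. Let $\mu$ and $\beta$ be the largest diagonal entries on $C_b$ and $C_{b-1}$, respectively.

**First, $\beta>\mu$.** A vertex of $C_b$ with diagonal entry $\mu$ has an entry $\mu$ into $C_{b-1}$, namely that diagonal entry. Hence every vertex of $C_b$ has such an entry. Choose $x\in C_b$ with $K(x,x)<\mu$, and $y\in C_{b-1}$ with $K(x,y)=\mu$. By (2), $K(y,y)>\mu$. In particular, $\beta>0$.

**Next, the entries equal to $\beta$ multiply rapidly.** Put
$$m_t=|\{y\in C_t:K(u,y)=\beta\}|.$$
Every vertex of $C_{t+1}$ has exactly $m_t$ entries equal to $\beta$ into $C_t$. By (2) and $\mu<\beta$, we have $m_{b-1}=0$. A vertex of $C_{b-1}$ with diagonal entry $\beta$ shows that $m_{b-2}\ge1$.

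For $a\le t\le b-2$, let $\gamma_t=|C_t\setminus C_{t+1}|/|C_b|$, so that $\sum_t\gamma_t\le\frac14$. Count the entries equal to $\beta$ between $C_b$ and $C_t\setminus C_{t+1}$. Each vertex of the first set has $m_t-m_{t+1}$ of them, and each vertex of the second has at most $m_{t-1}$. Therefore
$$m_t-m_{t+1}\le\gamma_tm_{t-1}.$$
If $m_t\ge2m_{t+1}$ and $m_t\ge1$, this gives
$$m_{t-1}\ge\frac{m_t}{2\gamma_t}\ge2m_t.$$
The hypothesis holds at $t=b-2$, so it holds down to $t=a$. By the AM–GM inequality,
$$2n\ge m_{a-1}\ge\prod_{t=a}^{b-2}\frac1{2\gamma_t}\ge(2q)^q.$$
Hence $b-a=O(\log n/\log\log n)$.

Finally, $\lfloor\log_{5/4}|C_t|\rfloor$ is monotone and takes $O(\log n)$ values. We have bounded how long it can keep each value, so $T=O(\log^2n/\log\log n)$. This proves Theorem 4.1. ∎

For Corollary 4.2, the distance $D^f(u,v)$ is determined by $K^f(u,v)$ and the colors of $u$ and $v$ at iteration $T(n)$. By induction on $t$, the kernel color at iteration $t+T(n)$ determines the distance color at iteration $t$.

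The other direction is due to Black et al. (2024, Theorem 4.2). Their proof covers the Gram and distance matrices of any centered point set, so it also applies with edge weights. ∎

### B.2 A Slow Refinement

Fix $R\ge2$ and put $\ell=R+1$. Vectors in this section are indexed by *labels* $0,1,2,\dots$, and $e_j$ is a unit vector.

A **scheme** is a forest of complete $R$-ary trees of height $\ell$, with additional data on its leaves. Each leaf $x$ has an integer *rank* $\rho(x)\ge1$. Each pair of leaves has a nonnegative integer *multiplicity* vector $Q(x,y)=Q(y,x)$. Leaves of maximum rank are called *top* leaves. We require:

- **(S1)** $Q(x,y)$ is supported on labels less than $\max(\rho(x),\rho(y))$, except that $Q(x,x)$ also has the entry 1 at label $\rho(x)$.
- **(S2)** For some nonnegative vectors $\delta$ and $\varepsilon\ne0$, the *degree* $\sum_yQ(x,y)$ is $\delta+\varepsilon$ at top leaves and $\delta$ at all other leaves.

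Labels will become kernel values, and ranks will become diagonal values. The internal vertices of the forest serve only to organize the construction.

A **schedule** is a sequence of colorings $c_0,c_1,\dots$ of all forest vertices. The coloring $c_0$ records the height. The color $c_{t+1}(x)$ must determine:

- $c_t(x)$;
- the $c_t$-color of its parent and the multiset of $c_t$-colors of its children;
- if $x$ is a leaf, the sum of $Q(x,y)$ over each $c_t$-class.

In particular, $c_1$ determines whether a leaf is top.

**The initial scheme.** Take two trees, with $Q(x,y)=0$ for $x\ne y$. Leaves of the first have rank 1 and $Q(x,x)=e_0+e_1$. Leaves of the second have rank 2 and $Q(x,x)=e_0+e_1+e_2$. For $t\ge1$, let $c_t$ record the height and the tree.

**A step.** Let $\rho^*$ be the maximum rank, and suppose the leaves are partitioned into groups. For each group $g$, let $s_g$ be its number of non-top leaves, and put $s=\max_gs_g\ge1$. Create a leaf $x_g$ of rank $\rho^*+1$, and set
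$$Q(x,x_g)=\varepsilon\ \text{ for non-top }x\in g,\qquad Q(x_g,x_g)=\delta+(s-s_g)\varepsilon+e_{\rho^*+1}.$$
All other new multiplicities are zero. Conditions (S1) and (S2) persist, with
$$\delta'=\delta+\varepsilon,\qquad\varepsilon'=(s-1)\varepsilon+e_{\rho^*+1}.\tag{3}$$

**An extension.** Starting from a scheme on a forest $F_0$, perform $\ell$ steps.

- Step 1 uses singleton groups. Its new leaves are the leaves of a copy $F_1$ of $F_0$.
- For $2\le i\le\ell$, step $i$ has one group for each vertex $p$ of height 1 in $F_0$. The group contains the children of $p$, their copies in $F_1$, and the leaves created for $p$ in steps $2,\dots,i-1$. The new leaves are the leaves of $F_i$, a copy of $F_0$ with its leaves deleted.

Finally, for each root of $F_0$, give its $R$ copies in $F_2,\dots,F_\ell$ a new common parent. The result is a scheme with three times as many leaves.

**Lemma B.1.** *For every schedule $c$ of a scheme, its extension has a schedule $c'$ such that, for old leaves $x,y$ and all $t\ge0$, the equality $c_t(x)=c_t(y)$ implies $c'_{t+\ell}(x)=c'_{t+\ell}(y)$.*

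*Proof.* Give the vertices of $F_i$ the *tag* $i$, and give the new roots the tag $*$. Let $\pi(x)$ be the vertex of $F_0$ that $x$ copies. A new root projects to its old root. For a vertex $x$ of tag $i$ and height $j$, define
$$c'_t(x)=\begin{cases}\big(j,\ \max(i,\ell-t+j)\big),&t<\ell,\\ \big(i,\ c_{t-\ell}(\pi(x))\big),&t\ge\ell,\end{cases}$$
reading $*$ as $\ell$ in the first case. The stated implication is immediate. We check that $c'$ is a schedule.

*Case $t<\ell$.* The color $c'_{t+1}(x)$ determines $j$ and $\max(i,\ell-t+j-1)$. These determine the $c'_t$-colors of $x$, its parent and its children when their tags agree. Tags differ along a forest edge only between heights $\ell-1$ and $\ell$, where $c'_t$ does not depend on the tag.

Now let $x$ be a leaf and put $m=\ell-t\ge1$. The leaf classes of $c'_t$ are one class containing all tags up to $m$, and one class for each tag $b>m$. By construction, for $b\ge2$, the total multiplicity from a leaf into $F_b$ depends only on its tag, and it is the same for all tags up to $b-2$. The degree of a leaf depends only on whether its tag is $\ell$.

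So $\max(i,m-1)$ determines the multiplicity into each $F_b$ with $b>m$. By subtraction from the degree, it also determines the multiplicity into the remaining class.

*Case $t\ge\ell$.* The schedule $c$ accounts for the old multiplicities. Every forest edge and every new multiplicity joins $x$ to a vertex projecting to $\pi(x)$, its parent or one of its children, and treats all those children alike. The tags and multiplicities involved depend only on the tag of $x$, the height of $\pi(x)$, and whether $\pi(x)$ was a top leaf.

Since $t+1-\ell\ge1$, the color $c'_{t+1}(x)$ determines this information. It also determines the required $c_{t-\ell}$-colors of the projections. ∎

Apply $P=\lceil R\log R\rceil$ extensions and put $T=P\ell$. By Lemma B.1, the final scheme has a schedule in which all leaves of the two initial trees have the same color up to time $T$.

The final scheme has $2R^\ell3^P$ leaves. By (3), the first step of every extension resets $\|\varepsilon\|_1$ to 1. Each of the other $R$ steps multiplies it by at most $3R$. Hence all degrees have $\ell_1$-norm at most $3+T(3R)^R$. Both the number of leaves and this norm are $2^{O(R\log R)}$.

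### B.3 Realization as Heat Kernels: Proof of Theorem 4.3

**Two positive definite matrices.** Let $2^m$ be the least power of two that bounds the $\ell_1$-norms of all degrees. Take the $N=2^{O(R\log R)}$ points $(x,p)$, where $x$ is a leaf and $p\in\mathbb F_2^m$.

For each unordered pair of leaves $\{x,y\}$, including $x=y$, give label $j$ to exactly $Q_j(x,y)$ elements of $\mathbb F_2^m$. Use disjoint sets for different labels. When $x=y$, give the element $0$ the label $\rho(x)$.

Set $\kappa_0=1$ and $\kappa_{j+1}=N^2\kappa_j^2$. Define
$$K\big((x,p),(y,q)\big)=\begin{cases}\kappa_j,&\text{if }p+q\text{ has label }j\text{ for }\{x,y\},\\0,&\text{if it has no label.}\end{cases}$$

Choose leaves $a$ and $b$ from the two initial trees, of ranks 1 and 2. They still satisfy $Q(a,b)=0$. Define $K'$ by removing label 0 from $\{a,a\}$ and $\{b,b\}$, and giving label 0 to one element for $\{a,b\}$. This preserves the diagonal and all row sums.

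By (S1), every off-diagonal entry of either matrix is at most $1/N$ times the geometric mean of the two corresponding diagonal entries. After scaling the diagonal to 1, both matrices are strictly diagonally dominant. So both are positive definite.

Regard each matrix as a Gram matrix of $N$ vectors, and append the negative of their sum as a point $o$. The resulting Gram matrices $\bar K$ and $\bar K'$ have null space spanned by the all-ones vector. Their rows at $o$ are identical.

**The kernels agree for $T$ iterations.** We claim that for $t\le T$, the WL color of $(x,p)$ is the same function of $c_t(x)$ in both matrices, and that $o$ has the same color in both. This is clear for $t=0$.

Assume it for some $t<T$. The color $c_{t+1}(x)$ determines how many entries of each value the row of $(x,p)$ has in each $c_t$-class. These counts are the same for $K$ and $K'$, because $c_t(a)=c_t(b)$. It also determines the entry at $o$, which is minus the row sum in $K$. So the claim holds for $(x,p)$ at time $t+1$. It holds for $o$ because its row and all the preceding colors agree.

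**The distances differ at once.** Consider the pairs whose entries were changed. Their squared distances are

- $2\kappa_1-2$, $\ 2\kappa_2-2$ or $\kappa_1+\kappa_2$ in $\bar K$;
- $2\kappa_1$, $\ 2\kappa_2$ or $\kappa_1+\kappa_2-2$ in $\bar K'$.

All other distances are unchanged. So the squared distance $2\kappa_1-2$ occurs more often for $\bar K$ than for $\bar K'$, and one iteration of distance WL distinguishes them.

**The graphs.** Let $\Pi$ be the projection orthogonal to the all-ones vector. Let $\ln\bar K$ be the matrix logarithm on the image of $\Pi$, extended by zero. Define
$$L=\frac{\theta\Pi-\ln\bar K}{\tau},\qquad L'=\frac{\theta\Pi-\ln\bar K'}{\tau}.$$
These matrices are symmetric and have zero row sums. For a sufficiently large common $\theta$, all their off-diagonal entries are negative. They are therefore Laplacians of complete graphs with positive edge weights.

Their heat kernels at time $\tau$ are $e^{-\theta}\bar K$ and $e^{-\theta}\bar K'$. The common factor affects neither test.

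Finally, take the largest $R$ for which $N+1\le n$. Then $R=\Omega(\log n/\log\log n)$, and
$$T\ge R^2\log R=\Omega\!\left(\frac{\log^2n}{\log\log n}\right).\qquad∎$$
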